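# Sharp limits of ℓ₁-norm quantile regression screening rules for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dual circumscribed sphere rule of Shang and Kong is *feature-wise*: it tests each feature on its own. It is also *nested*: a feature eliminated at one tuning parameter is eliminated at all larger ones. We determine how far rules with these properties can be improved on a standard Gaussian design. There are $n$ samples and $p\ge n^{1+c}$ noise features, with $\log p=n^{o(1)}$. The signal is very sparse, and the errors have a regular density with tails no heavier than Cauchy. At tuning parameters of order $\sqrt{n\log p}$ where $\Theta(n)$ features are active, the sphere rule keeps every feature. Among rules that are correct with probability tending to one, the best nested rule keeps $\Theta(n\sqrt{\log p})$ features. The best feature-wise rule keeps $n\exp((2+o(1))\sqrt{\log n})$, and a rule with both properties pays both factors. The lower bounds hold even if the rule is told the errors. The feature-wise bounds are attained by thresholding correlations with the clipped errors. These rules are not safe for every data set, and they need a pilot estimate when a signal is present.

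**Index Terms**—ℓ₁-norm quantile regression, Screening rule, Lower bound, Gaussian design.

## 1 Introduction

High-dimensional data often contain outliers or heavy-tailed errors. A standard model for such data is the ℓ₁-norm quantile regression
$$\min_\beta\ \sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^T\beta)+\lambda\|\beta\|_1,\qquad \rho_\tau(z)=\max\{\tau z,(\tau-1)z\}.\tag{1}$$
See, e.g., Li and Zhu [2] and Belloni and Chernozhukov [3]. When features far outnumber samples, most coefficients vanish, and it pays to remove their features before solving (1).

Screening rules serve this purpose. El Ghaoui et al. [4] introduced safe rules, which never remove an active feature. Wang et al. [5] and Fercoq et al. [6] sharpened them for the Lasso, and Ndiaye et al. [7] bounded the iterations needed to identify the active set for smooth losses. The strong rules of Tibshirani et al. [8] may err and are followed by a check of the optimality conditions. Yi and Huang [9] adapted them to (1).

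Shang and Kong [1] gave a safe rule for (1). They enclose the dual solution in a box cut by a slab, and then replace the box by its circumscribed sphere. Their test of a feature reads only that feature, the response, $\lambda$ and one number $\lambda_{\max}$. Their region also shrinks as $\lambda$ grows. The rule is therefore feature-wise and nested, as are the basic rules of [4] and [8].

In this paper, we find the price of each property. We use a standard Gaussian design with $p\ge n^{1+c}$ noise features, $\log p=n^{o(1)}$ and at most $n^{o(1)}$ signal features. The tuning parameter is $r\sqrt{2n\log(p/n)}\,(1+o(1))$, where $r$ is any constant below an explicit threshold. Section 2 gives the full assumptions. The least number of features kept by a rule that is correct with probability tending to one is as follows.

| | Unrestricted access to the data | Feature-wise |
|---|---|---|
| One tuning parameter | $\Theta(n)$ | $n\,e^{(2+o(1))\sqrt{\log n}}$ |
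| Nested | $\Theta(n\sqrt{\log p})$ | $n\sqrt{\log p}\;e^{(2+o(1))\sqrt{\log n}}$ |

The lower bounds apply in particular to safe rules. Feature-wise rules are allowed to know the errors, which equal the response when there is no signal. If they also receive an arbitrary $n^a$-bit summary of the whole data set, with $0\le a<1$, then the constant $2$ becomes exactly $2\sqrt{1-a}$.

The proofs keep the dual box and show that the feature constraints act almost like a sphere. With $u\sim\sqrt{2\log(p/n)}$, the dual solution lies at angle $(\sqrt2+o(1))/u$ from a vector of clipped errors. This vector turns as $\lambda$ varies, which produces the factor $\sqrt{\log p}$. The deviation from it cannot be predicted from one feature, which produces the other factor.

We know of no earlier lower bounds of this kind. Sure screening (Fan and Lv [10]) concerns the true features, whereas a rule for (1) must keep the support of the solution. Mairal and Yu [11], Li and Singer [12] and Borgwardt [13] count the pieces of a path, which does not determine how many distinct features it uses.

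Our main tool is Gordon's comparison theorem in the form of Thrampoulidis et al. [14]. Its use to locate near-optimal points follows Thrampoulidis et al. [15] and Miolane and Montanari [16]. We also adapt a counting idea from the compression theory of Campi and Garatti [17], and an isolation argument in the spirit of Beier and Vöcking [18].

Section 2 collects definitions and basic results. Section 3 estimates the dual solution along the path. Section 4 proves the limits of screening, and Section 5 concludes.

## 2 Preliminaries

Fix $\tau\in(0,1)$. Put $I=[\tau-1,\tau]$, $B=I^n$ and $\tau_*=\min\{\tau,1-\tau\}$. The dual of (1) is
$$W(\lambda)=\max\{y^T\theta:\ \theta\in B,\ \|X^T\theta\|_\infty\le\lambda\}.\tag{2}$$
The following assumption holds throughout, with $n\to\infty$.

**Assumption A.**

- The design $X=(G,X_0)$ has independent $N(0,1)$ entries. The matrix $G$ has $p$ columns $G_j$, with $p\ge n^{1+c_0}$ for a fixed $c_0>0$ and $\log p=n^{o(1)}$. The matrix $X_0$ has $k\le n^{o(1)}$ columns, and $k=0$ is allowed.
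- The response is $y=X_0\beta_0+\varepsilon$, where $\beta_0$ is deterministic and $\|\beta_0\|_\infty\le n$.
- The errors are i.i.d. and independent of $X$. Their fixed law $\mathsf P$ has a bounded, continuous, positive density, and $P(|\varepsilon_1|>z)=O(1/z)$.

Normal, Student and Cauchy errors are included. Let $Z\sim N(0,1)$ and $\bar\Phi(z)=P(Z>z)$. Define $u$, $\lambda_r$ and $r_0$ by
$$2p\bar\Phi(u)=n,\qquad\lambda_r=ru\sqrt n,\qquad r_0^2=\tau^2P(\varepsilon_1>0)+(1-\tau)^2P(\varepsilon_1<0).$$
Then $u^2\sim2\log(p/n)\asymp\log p$. **We fix $r_1\in(0,r_0)$ and study screening at $\lambda_{r_1}$.** Constants $c,C>0$ depend only on fixed parameters and may change from line to line.

**Definition 2.1.** A feature is *active* at $\lambda$ if its coefficient is nonzero in some solution of (1). For a closed interval $\Lambda$, let $S(\Lambda)$ be the set of columns of $G$ that are active somewhere in $\Lambda$. Write
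$$S=S(\{\lambda_{r_1}\}),\qquad U=S([\lambda_{r_1},\infty)).$$

A rule outputs the set $K\subseteq\{1,\dots,p\}$ of kept noise features. The $k$ signal features are always kept and are not counted. The rule is correct at $\lambda_{r_1}$ if $K\supseteq S$. A nested rule that is correct on $[\lambda_{r_1},\infty)$ has $K\supseteq U$ at $\lambda_{r_1}$. Conversely, any $K\supseteq U$ defines such a rule.

**Definition 2.2.** A *feature-wise rule with an $m$-bit summary* first computes an arbitrary string of at most $m$ bits from all the data. It then keeps $j$ if and only if $G_j\in A_j$. The Borel set $A_j\subseteq\mathbb R^n$ may depend on the string and on $(\varepsilon,X_0,\beta_0)$.

**Lemma 2.1.** *Almost surely, for every $\lambda>0$ and every subset of the columns, (2) has a unique solution $\theta^*(\lambda)$. A column $x$ is active if and only if $|x^T\theta^*(\lambda)|=\lambda$.*

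*Proof.* Let a primal solution have support $J$ and zero residuals exactly on $E$. Then $y_E$ lies in the column space of $X_{EJ}$. Since $y$ has a density given $X$, almost surely this happens only if $X_{EJ}$ has full row rank. The optimality conditions fix $\theta_{E^c}$ and $X_J^T\theta$, and hence fix $\theta$. The last claim is strict complementarity in linear programming. ∎

In particular, deleting inactive columns does not change $\theta^*(\lambda)$.

We write $P_x$ and $E_x$ for integration over a fresh vector $x\sim N(0,I_n)$. Mills' inequalities give
$$p\bar\Phi(u+z/u)\asymp ne^{-z}\quad(z=O(u)),\qquad\bar\Phi(u-z/u)\le e^{2z}\bar\Phi(u)\quad(z\ge0).\tag{3}$$
The median of a convex function of $x$ is at most its mean [20]. So Gaussian isoperimetry [19] gives, for convex $D$-Lipschitz $Y$,
$$P_x(Y\ge E_xY+Dz)\le\bar\Phi(z)\qquad(z>0).\tag{4}$$
The *width* of a set $\mathcal T$ is $E_x\sup_{d\in\mathcal T}x^Td$. By Dudley's bound [19], it is at most $C\int_0^\infty\sqrt{\log N(\delta)}\,d\delta$, where $N(\delta)$ is the covering number of $\mathcal T$.

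Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. Define
$$\mathcal D(r)=\{\theta\in B:\|G^T\theta\|_\infty\le\lambda_r\},$$
$$\tilde{\mathcal D}(r)=\{\theta\in B:\ g^T\theta\ge\|\theta\|_2h^T\beta-\lambda_r\|\beta\|_1\text{ whenever }\|\beta\|_2=1\}.$$

**Lemma 2.2.** *For a deterministic compact set $\mathcal K\subseteq B$,*
$$P(\mathcal K\cap\mathcal D(r)\ne\emptyset)\le2P(\mathcal K\cap\tilde{\mathcal D}(r)\ne\emptyset).$$
*If $\mathcal K$ is convex, the same inequality holds with $=\emptyset$ on both sides.*

*Proof.* Let $M$ and $\tilde M$ be the values of $\min_{\theta\in\mathcal K}\max_{\|\beta\|_2\le1}$ for the functions
$$\theta^TG\beta-\lambda_r\|\beta\|_1\qquad\text{and}\qquad\|\theta\|_2h^T\beta-\|\beta\|_2g^T\theta-\lambda_r\|\beta\|_1.$$
The Gaussian min-max theorem [14] states that $P(M<z)\le2P(\tilde M\le z)$. For convex $\mathcal K$, it also gives $P(M>z)\le2P(\tilde M\ge z)$. Each value is nonnegative, and vanishes exactly when the corresponding intersection is nonempty. Let $z\downarrow0$. ∎

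The next lemma converts Gaussian measure into a number of features. Put
$$H(\Lambda)=\{x:|x^T\theta^*(\lambda)|\ge\lambda\text{ for some }\lambda\in\Lambda\},\qquad\mu(\Lambda)=P_x(H(\Lambda)).$$

**Lemma 2.3.** *For $0<\mu_0\le1/2$, each of the events*
$$\{\mu(\Lambda)\le\mu_0,\ |S(\Lambda)|\ge4p\mu_0\},\qquad\{\mu(\Lambda)\ge\mu_0,\ |S(\Lambda)|\le p\mu_0/4\}$$
*has probability at most $e^{-p\mu_0/7}$.*

*Proof.* Consider the problem with only $X_0$ and the noise columns in a set $J$. We have $S(\Lambda)=J$ exactly when every column of $J$ is active somewhere in this smaller problem, and every other noise column avoids its set $H(\Lambda)$.

With $q$ noise columns, the joint law of $m=|S(\Lambda)|$ and $\mu=\mu(\Lambda)$ is therefore
$$\binom qm(1-\mu)^{q-m}Q_m(d\mu),$$
where $Q_m$ does not depend on $q$. Compare $q=p$ with $q=2p$ and with $q=\lfloor p/2\rfloor$. We have $\binom{2p}m\ge2^m\binom pm$, and $\binom{\lfloor p/2\rfloor}m\ge4^{-m}\binom pm$ for $m\le p/4$. Hence
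$$E[2^m(1-\mu)^p]\le1,\qquad E[4^{-m}e^{p\mu/2};\,m\le p/4]\le1.$$
Markov's inequality gives both claims. ∎

We also need a crude bound on the whole path.

**Lemma 2.4.** *There is a constant $C$ with the following property. The probability that $\|y\|_1\le n^3$ and that $\{\theta^*(\lambda):\lambda\ge1\}$ cannot be covered by $p^C$ sets of $\ell_\infty$-diameter $1/n$ is at most $p^{-2}$.*

*Proof.* A square submatrix $A$ of $X$ satisfies $P(\|A^{-1}\|>z)\le n^2/z$. So outside probability $p^{-3}$, all such inverses have norm at most $2^{4p}$, and all columns have $\ell_1$ norm at most $n$. The path is then constant on $[n,\infty)$. It is continuous and always at a vertex, so it is $\sqrt n\,2^{4p}$-Lipschitz.

Bisect $[1,n]$ repeatedly, stopping at intervals on which the path has diameter at most $1/n$. This takes $O(p)$ levels.

Consider an interval $[\lambda-\delta,\lambda]$. When $\|y\|_1\le n^3$, all its dual solutions are feasible and $\Delta$-optimal at $\lambda$, with $\Delta=\delta n^3$. Fix $X$ and all responses except $y_i$. Then $W(\lambda)$ is convex in $y_i$, with a right derivative $D$ that takes values in $I$. For $z>0$, every $\Delta$-optimal $\theta$ satisfies
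$$D(y_i-z)-\Delta/z\le\theta_i\le D(y_i+z)+\Delta/z.$$
The bounded density gives $E[D(y_i+z)-D(y_i-z)]\le Cz$.

Take $z=4n\Delta$, apply Markov's inequality and sum over $i$. The interval is split with probability at most $Cn^6\delta$. The expected number of splits on the events above is thus $O(pn^7)$, and Markov's inequality finishes the proof. ∎

## 3 Estimation of the dual solution via the clipped errors

Write $\langle\theta,\theta'\rangle=\theta^T\theta'/n$, $\|\theta\|_n=\|\theta\|_2/\sqrt n$ and $\hat\theta=\theta/\|\theta\|_2$. Let $\Pi$ be the projection onto $B$. The *clipped errors* are
$$\psi_\gamma=\Pi(\varepsilon/\gamma),\qquad\psi_0=\lim_{\gamma\downarrow0}\psi_\gamma.$$
Put $t_0=\|\psi_0\|_n$. For $0<r<t_0$, let $\gamma_*(r)$ be the root of $\|\psi_\gamma\|_n=r$.

We condition on a *typical* pair $(\varepsilon,X_0)$, which means the following.

- The empirical law $\mathsf P_n$ of the errors is within $n^{-1/3}$ of $\mathsf P$ on all intervals. No error is zero, and $\|\varepsilon\|_1\le n\log^2n$.
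- The entries of $X_0$ are bounded by $\log n$, and its singular values lie in $[\sqrt n/2,2\sqrt n]$.

One more condition is added after Lemma 3.2. These conditions hold with probability tending to one, and they imply $t_0\to r_0$ and $\|y\|_1\le n^3$. All results of this section remain true, with the same proofs, if one column of $G$ is deleted.

### 3.1 A reference problem

For a random vector $\vartheta=\vartheta(g)$, put $\|\vartheta\|_*^2=E\|\vartheta\|_n^2$. Let $\angle_*$ be the angle in this Hilbert space. Define
$$f(v)^2=\frac pnE(|Z|-v)_+^2,\qquad F_r(t)=tf(ur/t)=\Big(\frac pnE(t|Z|-ur)_+^2\Big)^{1/2}.$$
The function $F$ is convex and homogeneous in $(r,t)$, and increasing in $t$. Consider
$$V(r)=\max\{E\langle\varepsilon,\vartheta\rangle:\ \vartheta\in B\text{ a.s.},\ E\langle g,\vartheta\rangle\ge F_r(\|\vartheta\|_*)\}.\tag{5}$$

**Lemma 3.1.** *Problem (5) has a solution $\vartheta_r=\Pi((\varepsilon+bg)/\gamma)$ with $b,\gamma>0$. Put*
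$$t=\|\vartheta_r\|_*,\qquad v=ur/t,\qquad s=E\,\mathsf P_n(\gamma I-bZ),\qquad\nu=-buf'(v).$$
*Then $E\langle g,\vartheta_r\rangle=tf(v)$ and $\gamma t=b(f(v)-vf'(v))$. Moreover,*
$$s=\frac{\bar\Phi(v)}{\bar\Phi(u)},\qquad\frac{b^2s}{\gamma^2t^2}=\frac{f(v)^2}s=\frac{2+o(1)}{v^2},\qquad\nu r=\gamma t^2-btf(v)\sim\gamma t^2.\tag{6}$$
*Finally, $V(r')\le V(r)+\nu(r'-r)$ for all $r'>0$. In particular, $v\ge u$ and $\nu$ is nonincreasing in $r$.*

*Proof.* A solution exists by weak compactness. A small multiple of $\operatorname{sign}(g)+\operatorname{sign}(\varepsilon)$ is strictly feasible and has positive value. So $t>0$, and there is a Lagrange multiplier $b\ge0$. The unconstrained maximizer $\psi_0$ is infeasible, so $b>0$ and the constraint is tight. The first-order condition gives the stated form, with $\gamma t=bF_r'(t)$.

Gaussian integration by parts gives
$$E\langle g,\vartheta_r\rangle=\frac{bs}\gamma,\qquad f(v)F_r'(t)=\frac pnE|Z|(|Z|-v)_+=\frac{\bar\Phi(v)}{\bar\Phi(u)}.$$
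These identities yield (6), because $E[(Z-v)^2\mid Z>v]\sim2/v^2$.

By the same first-order condition, $\vartheta_r$ maximizes $E\langle\varepsilon+bg,\vartheta\rangle-\gamma t\|\vartheta\|_*$ over $B$-valued vectors. The maximum is $V(r)-\nu r$. Convexity and homogeneity give $bF_{r'}(t')\ge\gamma tt'-\nu r'$, and the bound on $V(r')$ follows. ∎

Let $r_2$ be the first point of $r_1+\mathbb Z/n$ above $t_0(1+6u^{-2}\log u)$. Put $\mathcal R=(r_1+\mathbb Z/n)\cap[r_1,r_2]$. We call $r\in\mathcal R$ a *bulk point* if $r\le(r_0+r_1)/2$.

**Lemma 3.2.** *The following statements hold uniformly in $r\in\mathcal R$.*

*(i) We have $t\asymp1$, $v\sim u$, $s\asymp\nu\asymp\gamma$ and*
$$cu^{-6}\le\gamma\le C,\qquad b\le C\sqrt\gamma/u,\qquad r_2-r\le C(\gamma+u^{-2}\log u).$$
*At $r=r_2$, we have $\gamma\le Cu^{-6}$.*

*(ii) $\|\vartheta_r-\psi_\gamma\|_*\le(\sqrt2+o(1))t/u$.*

*(iii) At bulk points, $v=u+O(1/u)$, $\gamma_*(r)\asymp1$ and*
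$$\|\vartheta_r-E\vartheta_r\|_*=(\sqrt2+o(1))t/u,\qquad\|E\vartheta_r-\psi_{\gamma_*(r)}\|_n=o(1/u).$$

*Proof.* (i) The number $s$ is the expected fraction of unclipped coordinates. If $s\le1/2$, then $t^2\ge\tau_*^2/2$. Otherwise $v\le u+1/u$ and $t\ge r/2$. Thus $t\asymp1$.

Put $m=\max\{\gamma,b\}$ and suppose first that $m\ge n^{-1/4}$. Let
$$s'=\frac1n\sum_iP(|\varepsilon_i+bg_i|\le\tau_*\gamma/2)\le s.$$
A fraction at least $c\min\{m,1\}$ of the errors satisfy $|\varepsilon_i|\le\tau_*m/4$. Each of them contributes a probability of at least $c\gamma/m$. So $s'\ge c\gamma/\max\{1,m\}$, and (6) gives $b^2\le C\gamma\max\{1,m\}/u^2$.

If $m\ge1$, this forces $m=\gamma$ and $b/\gamma=O(1/u)$. Then $c\le t\le\|\psi_\gamma\|_n+b/\gamma$ forces $\gamma\le C$. Hence $m\le C$, $s'\ge c\gamma$ and $b\le C\sqrt\gamma/u$.

We now compare $\vartheta_r$ with $\psi_0$. Their $i$th coordinates agree unless $|\varepsilon_i|\le\gamma+b|g_i|$. The coordinate of $\vartheta_r$ can be larger in magnitude only if $|\varepsilon_i|\le b|g_i|$. On the event defining $s'$, its square is smaller by at least $3\tau_*^2/4$. Using $b\le C\sqrt\gamma/u$, we obtain
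$$-Cu^{-2}\le t_0-t\le C(\gamma+u^{-2}).\tag{7}$$
The first comparison alone gives (7) when $m<n^{-1/4}$.

If $\gamma\le u^{-2}$, then (7) gives $v\le u+(6\log u+C)/u$, so $s\ge cu^{-6}$. Since $s\le C\gamma+n^{-1/3}$, we have $\gamma\ge cu^{-6}$ in every case. Thus $m\ge n^{-1/4}$ always holds, and $s\asymp\gamma\asymp\nu$ and $v\sim u$ follow.

At $r_2$, (7) gives $v\ge u+(6\log u-C)/u$, so $\gamma\le Cu^{-6}$. The bound on $r_2-r$ follows from (7) and $r\ge t$.

(ii) Integrating the derivative of $\Pi$ gives
$$\|\vartheta_r-\psi_\gamma\|_*^2\le\frac{b^2}{\gamma^2}\,E\Big[Z^2\int_0^1\mathsf P_n(\gamma I-zbZ)\,dz\Big].$$
The ratio $\mathsf P(\gamma I-z)/\mathsf P(\gamma I)$ is bounded and tends to one as $z\to0$, uniformly for $\gamma\le C$. Since $b\to0$, both the last expectation and $s$ equal $(1+o(1))\mathsf P(\gamma I)$. Now apply (6).

(iii) Here $\gamma\asymp s\asymp1$ by (i). So $v=u+O(1/u)$ and $t=r+O(u^{-2})$.

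Let $P_i=P(\varepsilon_i+bg_i\in\gamma I)$. The $i$th coordinate of $\vartheta_r$ has covariance $bP_i/\gamma$ with $g_i$, so its variance is at least $(bP_i/\gamma)^2$. As $b\to0$, we have $n^{-1}\sum_iP_i^2\sim s$. This lower bound matches (ii). It proves the first formula and shows that $\|E\vartheta_r-\psi_\gamma\|_n=o(1/u)$.

Consequently $\|\psi_\gamma\|_n=r+o(1/u)$. On compact subsets of $(0,\infty)$, the map $\gamma\mapsto\psi_\gamma$ is Lipschitz in $\|\cdot\|_n$, and
$$\frac d{d\gamma}\|\psi_\gamma\|_n^2=-\frac2{n\gamma^3}\sum_{\varepsilon_i\in\gamma I}\varepsilon_i^2\le-c\tag{8}$$
almost everywhere. Thus $\gamma_*(r)=\gamma+o(1/u)$, which completes the proof. ∎

We add to typicality the condition that $\|X_0^TE\vartheta_r\|_\infty\le n^{3/4}$ for all $r\in\mathcal R$. It holds with probability tending to one, because $X_0$ is independent of $\varepsilon$.

### 3.2 Transfer to the dual problem

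Fix $a'\in(0,1)$. An event holds *overwhelmingly* if its conditional probability is at least $1-n^C\exp(-n^{a'})$. The symbol $\iota$ denotes any quantity that is $O(n^{-c})$, where $c>0$ may depend on $a'$. The numbers $\gamma,\nu,b,f(v)$ and $1/u$ are all $n^{-o(1)}$, so dividing $\iota$ by them gives another $\iota$.

Fix $r\in\mathcal R$, a number $w\ge u$ and a vector $d$ with $\|d\|_n\le2$. Overwhelmingly, $\|g\|_n\le2$ and
$$\begin{gathered}
\|\vartheta_r\|_n=t+\iota,\qquad\langle g,\vartheta_r\rangle=tf(v)+\iota,\\
\langle\varepsilon,\vartheta_r\rangle=V(r)+\iota,\qquad\langle d,\vartheta_r\rangle=\langle d,E\vartheta_r\rangle+\iota,\\
\tfrac1n\textstyle\sum_j(|h_j|-w)_+^2=f(w)^2+\iota,\qquad\tfrac1n\sum_j(|h_j|-w)_+=-f(w)f'(w)+\iota.
\end{gathered}\tag{9}$$
The first four estimates are Hoeffding's inequality for independent sub-Gaussian terms. For the third, note that $|\varepsilon_i(\psi_0-\vartheta_r)_i|\le\gamma+b|g_i|$. The last two are Bernstein's inequality: each term is nonzero with probability at most $n/p$, and is then uniformly subexponential.

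**Lemma 3.3.** *There is a deterministic positive $\xi=\iota$ with the following property. Put*
$$\mathcal C(r)=\{\theta\in\mathcal D(r):\langle\varepsilon,\theta\rangle\ge V(r)-\xi\}.$$
*For each fixed $r_3\ge2$, the following statements hold overwhelmingly.*

*(i) For all $r'\in[r_1,r_2]$, we have $\theta^*(\lambda_{r'})\in\mathcal C(r)$, where $r$ is the first point of $\mathcal R$ with $r\ge r'$.*

*(ii) For all $r'\in[r_2,r_3]$, we have $\|\theta^*(\lambda_{r'})-\psi_0\|_n\le Cu^{-2}$.*

*Proof.* Take either $r\in\mathcal R$ and $\lambda=\lambda_r$, or $r=r_2$ and $\lambda=\lambda_{r_3}$. Define
$$\theta=(1-2\delta)\vartheta_r+X_0\alpha,$$
where $\alpha$ is chosen so that $X_0^T\theta=\lambda\operatorname{sign}(\beta_0)$. Typicality and (9) give $\|X_0\alpha\|_\infty=\iota$. The bounds on these errors do not depend on $\delta$, so we may choose $\delta=n^{-c}$ such that they are $O(\delta^2)$. Then $\theta\in B$ and
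$$\frac\lambda{\|\theta\|_2}\ge(1+\delta)v,\qquad\frac{\langle g,\theta\rangle}{\|\theta\|_n}=f(v)+O(\delta^2),\qquad\langle\varepsilon,\theta\rangle\ge V(r)-3\delta\log^2n.$$
Also $f((1+\delta)v)\le e^{-\delta v^2/2}f(v)\le(1-\delta)f(v)$. Hence (9) gives
$$g^T\theta\ge\big\|(\|\theta\|_2|h|-\lambda)_+\big\|_2,$$
which implies $\theta\in\tilde{\mathcal D}(\lambda/(u\sqrt n))$.

Apply Lemma 2.2 to the convex set of points of $B$ that satisfy the equation for $X_0^T\theta$ and the lower bound for $\langle\varepsilon,\theta\rangle$. Overwhelmingly,
$$W(\lambda)-\lambda\|\beta_0\|_1\ge n\big(V(r)-3\delta\log^2n\big).$$
The left side is concave in $\lambda$ and is at most $\varepsilon^T\theta^*(\lambda)$. The function $V$ changes by $O(1/n)$ between grid points. This proves (i) with $\xi=4\delta\log^2n$.

For $r'\in[r_2,r_3]$, the same argument gives $\langle\varepsilon,\theta^*\rangle\ge V(r_2)-\xi$. At $r_2$ we have $\gamma+b\le Cu^{-4}$, so
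$$\frac1n\sum_i|\varepsilon_i|\,|(\psi_0-\theta^*)_i|\le E\langle\varepsilon,\psi_0-\vartheta_{r_2}\rangle+\xi\le Cu^{-8}.$$
Splitting the coordinates according to whether $|\varepsilon_i|\le u^{-4}$ proves (ii). ∎

The next lemma shows that all near-optimal points make almost the same angle with a fixed vector. Applying this to a midpoint shows that they are close to each other.

**Lemma 3.4.** *Fix $r,r'\in\mathcal R$ and $d\ne0$, and let $\nu'$ be the value of $\nu$ at $r'$. The following statements hold overwhelmingly, uniformly in these choices.*

*(i) Every $\theta\in\mathcal C(r)$ satisfies $\|\theta\|_n=t+\iota$ and $\angle(\theta,d)=\angle_*(\vartheta_r,d)+\iota$.*

*(ii) Suppose that $\omega=(|\nu-\nu'|\,|r-r'|/\nu)^{1/2}\le1/u$. Then all $\theta\in\mathcal C(r)$ and $\theta'\in\mathcal C(r')$ satisfy*
$$\|\hat\theta-\hat\theta'\|_2\le C\sqrt{\omega/u}+\iota.$$

*Proof.* Fix $\bar r\in[r_1,r_2]$ and $\Delta\ge0$. Work on the event (9), and suppose that $\theta\in\tilde{\mathcal D}(\bar r)$ satisfies
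$$\langle\varepsilon,\theta\rangle\ge V(r)+\nu(\bar r-r)-\Delta.\tag{10}$$
In the definition of $\tilde{\mathcal D}(\bar r)$, take $\beta_j$ proportional to $\operatorname{sign}(h_j)(|h_j|-v)_+$. This gives
$$\sigma:=b\langle g,\theta\rangle-\gamma t\|\theta\|_n+\nu\bar r\ge-|\iota|.$$
Since $\vartheta_r$ is a projection onto $B$,
$$\langle\varepsilon+bg-\gamma\vartheta_r,\theta\rangle\le\langle\varepsilon+bg-\gamma\vartheta_r,\vartheta_r\rangle=V(r)-\nu r+\iota.$$
Together with (10), this yields
$$\sigma+\gamma\big(\|\vartheta_r\|_n\|\theta\|_n-\langle\vartheta_r,\theta\rangle\big)\le\Delta+\iota.\tag{11}$$

(i) Take $\bar r=r$ and $\Delta=\xi$. Then $\sigma=\iota$, which forces $\|\theta\|_n\ge n^{-o(1)}$. By (11), $\angle(\theta,\vartheta_r)=\iota$. Hence $\langle g,\theta\rangle=f(v)\|\theta\|_n+\iota$, and $\sigma=\iota$ together with (6) gives $\|\theta\|_n=t+\iota$. By (9), also $\angle(\theta,d)=\angle_*(\vartheta_r,d)+\iota$.

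The points of $B$ that satisfy (10) but miss either conclusion by at least twice its error bound form a deterministic compact set. This set overwhelmingly avoids $\tilde{\mathcal D}(r)$. By Lemma 2.2, it overwhelmingly avoids $\mathcal D(r)$.

(ii) Take $\Delta=|\nu-\nu'|\,|r-r'|+\xi$, and put $D=\angle_*(\vartheta_r,\psi_\gamma)=O(1/u)$. The same transfer applies to (11). It shows that every point of $\mathcal D(\bar r)$ that satisfies (10) and has $\|\cdot\|_n\ge c$ makes an angle with $\psi_\gamma$ within $\omega'=C\omega+|\iota|$ of $D$.

By Lemma 3.1 at $r'$, we have $V(r')\ge V(r)+\nu'(r'-r)$. So the statement applies to $\theta$ with $\bar r=r$ and to $\theta'$ with $\bar r=r'$. Both are then nearly parallel to $\psi_\gamma$, so their midpoint has norm at least $c$. The statement therefore applies to the midpoint too, with $\bar r=(r+r')/2$. Taking inner products with $\psi_\gamma$ gives
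$$\frac{\|\theta+\theta'\|_n}{\|\theta\|_n+\|\theta'\|_n}\ge\frac{\cos(D+\omega')}{\cos((D-\omega')_+)}\ge1-\frac{C\omega'}u.$$
The claim follows from the identity
$$\|\theta+\theta'\|_n^2=(\|\theta\|_n+\|\theta'\|_n)^2-\|\theta\|_n\|\theta'\|_n\|\hat\theta-\hat\theta'\|_2^2.\qquad∎$$

Put $N=\lceil u\log n\rceil$ and $\Gamma=\{(i/N)^2:i\ge1\}\cap(0,2\gamma_*(r_1)]$.

**Theorem 3.1.** *Under Assumption A, there is a constant $r_3$ such that the probability that $(\varepsilon,X_0)$ is typical and one of the following statements fails is at most $2p^{-2}$. Here $\Lambda=[\lambda_{r_1},\lambda_{r_3}]$.*

*(i) We have $\mu([\lambda_{r_3},\infty))\le p^{-2}$, and $\lambda/\|\theta^*(\lambda)\|_2\ge u-C/u$ on $\Lambda$.*

*(ii) For each integer $1\le m\le u^2$, the set $\{\hat\theta^*(\lambda):\lambda\in\Lambda\}$ is a union of at most $Cmu$ pieces. Each has diameter at most $C/(u\sqrt m)$ and width at most $C/u$.*

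*(iii) For each $\lambda\in\Lambda$, some $\gamma\in\Gamma$ satisfies $\angle(\theta^*(\lambda),\psi_\gamma)\le(\sqrt2+o(1))/u$.*

*Proof.* Intersect the events of Lemmas 2.4, 3.3 and 3.4 over all grid points, with $d=\psi_\gamma$.

(i) The cover of Lemma 2.4 gives
$$\mu([\lambda_{r_3},\infty))\le2p^C\bar\Phi(r_3u-1)+P_x(\|x\|_1>n^{3/2}).$$
This is at most $p^{-2}$ for a large constant $r_3$. The second claim follows from Lemmas 3.3 and 3.4(i), since $v\ge u$ and $r_2\ge t_0$.

(ii) Group the grid points by $\nu\in(2^{-l-1},2^{-l}]$. By Lemma 3.2 there are $O(\log u)$ groups. Group $l$ lies in an $r$-interval of length $L_l=C(2^{-l}+u^{-2}\log u)$.

Cut each side of this $(r,\nu)$-rectangle into $m_l=\lceil u\sqrt{L_l}\rceil$ equal parts. Since $\nu$ is monotone, at most $2m_l$ cells are occupied. In each cell $\omega\le1/u$, and $\sum_lm_l=O(u)$.

Cutting each side of a cell into $m$ further parts leaves at most $2m$ occupied subcells, in which $\omega\le1/(um)$. By Lemmas 3.3(i) and 3.4(ii), the directions belonging to a subcell have diameter at most $C/(u\sqrt m)$. The range $[r_2,r_3]$ adds one piece of diameter $Cu^{-2}$.

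Use these covers at scales above $Cu^{-2}$, and Lemma 2.4 at smaller scales down to $C/n$. By Dudley's bound, the directions belonging to a cell, or to the last piece, have width at most
$$C\int_0^{C/u}\sqrt{\log\frac C{u\delta}}\,d\delta+Cu^{-2}\sqrt{\log p}+Cn^{-1/2}=O(1/u).$$

(iii) Lemmas 3.2(ii) and 3.4(i) give the bound with $\gamma=\gamma(r)$. Since $\|\psi_{\gamma(r)}\|_n=r+o(1)$, (8) gives $\gamma(r)\le\gamma_*(r_1)+o(1)$.

For $\gamma\ge n^{-1/3}$, we have $\|\partial_\gamma\psi_\gamma\|_n\le\mathsf P_n(\gamma I)^{1/2}/\gamma\le C\gamma^{-1/2}$. So moving $\gamma(r)$ to a neighboring point of $\Gamma$ costs an angle $O(1/N)=o(1/u)$. On $[r_2,r_3]$, take $\gamma=N^{-2}$ and use Lemma 3.3(ii). ∎

## 4 Limits of the screening rules

### 4.1 Nested rules

Let $L=\lfloor u(r_0-r_1)/2\rfloor$. For $0\le l<L$, let $r^{(l)}$ be the bulk point nearest to $r_1+l/u$.

**Lemma 4.1.** *Let $d_l$ be unit vectors within angle $O(1/u)$ of $\psi_{\gamma_*(r^{(l)})}$, and let $w\ge u/2$. Suppose that $\kappa:\mathbb R^n\to[0,1]$ satisfies*
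$$E_x[\kappa(x);\,x^Td_l\ge w]\ge\bar\Phi(w)/16\quad\text{for all }l.$$
*Then $E_x\kappa\ge cu\bar\Phi(w)$.*

*Proof.* The vectors $\psi_{\gamma_*(r^{(l)})}$ have norms $r^{(l)}$, and all of them agree with $\psi_0$ on a positive fraction of the coordinates. Hence $\|d_l-d_{l'}\|_2\ge(c|l-l'|-C)/u$. Moreover,
$$P_x(x^Td_l\ge w,\ x^Td_{l'}\ge w)\le\bar\Phi\Big(\frac{2w}{\|d_l+d_{l'}\|_2}\Big)\le\bar\Phi(w)\,e^{-w^2\|d_l-d_{l'}\|_2^2/8}.$$
So $M=\sum_l\mathbf 1\{x^Td_l\ge w\}$ satisfies $E_xM^2\le CL\bar\Phi(w)$. The Cauchy–Schwarz inequality gives $(L\bar\Phi(w)/16)^2\le E_x\kappa\cdot E_xM^2$, which proves the claim. ∎

**Theorem 4.1.** *Under Assumption A and for fixed $r_1\in(0,r_0)$, with probability tending to one,*
$$cn\le|S|\le Cn,\qquad cn\sqrt{\log p}\le|U|\le Cn\sqrt{\log p}.$$
*Thus the best nested rule keeps $\Theta(n\sqrt{\log p})$ features at $\lambda_{r_1}$.*

*Proof.* At bulk points, Lemmas 3.2–3.4 give $\lambda_r/\|\theta^*(\lambda_r)\|_2=u+O(1/u)$. By (3), $\mu(\{\lambda_{r_1}\})\asymp n/p$.

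Theorem 3.1 with $m=1$, together with (4), gives
$$\mu([\lambda_{r_1},\infty))\le Cu\,\bar\Phi(u-C/u)+p^{-2}\le Cnu/p.$$
For the reverse inequality, apply Lemma 4.1 with $d_l=\hat\theta^*(\lambda_{r^{(l)}})$, $w=u+C/u$ and $\kappa$ the indicator of $H([\lambda_{r_1},\infty))$. Lemma 2.3 now gives all four bounds. ∎

**Remark 4.1.** With probability tending to one, the sphere test eliminates nothing at $\lambda=\lambda_{r_1}$. Let $(\theta_{\max})_i=\tau-\mathbf 1\{y_i<0\}$ and $\lambda_{\max}=\|X^T\theta_{\max}\|_\infty$. The region of [1] contains
$$\Theta_1=\{\theta\in B:\ y^T\theta\ge(\lambda/\lambda_{\max})\,y^T\theta_{\max}\}.$$
Theorem 4.1, applied at $(r_0+r_1)/2$, shows that $\lambda/\lambda_{\max}\le1-c$. On $B$ we have $y^T\theta\ge-y^T\theta_{\max}/\tau_*$. So $\Theta_1\supseteq(1-\delta)\theta_{\max}+\delta B$ for a constant $\delta>0$. Every column $x$ therefore satisfies
$$\max_{\Theta_1}|x^T\theta|\ge\delta\|x\|_1/2\ge\delta n/4>\lambda.$$

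### 4.2 Feature-wise rules

Fix $a\in[0,1)$ and $\eta\in(0,1)$, and put
$$\ell=2\sqrt{(1-a)\log n}.$$

**Theorem 4.2.** *Under Assumption A and for fixed $r_1\in(0,r_0)$, every feature-wise rule with an $n^a$-bit summary satisfies*
$$P\big(K\supseteq S,\ |K|\le ne^{(1-\eta)\ell}\big)\to0,\qquad P\big(K\supseteq U,\ |K|\le n\sqrt{\log p}\,e^{(1-\eta)\ell}\big)\to0.$$

*Proof.* Take $a'\in(a,1)$ in Section 3 and condition on a typical $(\varepsilon,X_0)$. Fix one value of the summary, and let $K$ be the set that this value would produce. There are at most $2^{n^a+1}$ values, so it suffices to bound each probability by $o(2^{-n^a})$. Put
$$\kappa=\frac1p\sum_j\mathbf 1_{A_j},\qquad T=(1-\eta/2)\ell,\qquad w=u-T/u,\qquad q=n^{a-1}.$$
Define $z$ by $\bar\Phi(z)=q$. Then $\sqrt2z\sim\ell$, and $p\bar\Phi(w)\asymp ne^T$ by (3).

Let $r$ be a bulk point and let $d$ be the unit vector along $E\vartheta_r$. Let $Q$ be the law of $x$ conditioned on $x^Td\ge w$. We claim that
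$$\int\kappa\,dQ\le\frac1{16}\quad\Longrightarrow\quad P\big(K\supseteq S(\{\lambda_r\}),\ |K|\le p/4\big)=o(2^{-n^a}).\tag{12}$$

*Step 1: a set of violating columns.* Write $\hat\theta=d\cos\alpha+\zeta\sin\alpha$, where $\zeta\perp d$ is a unit vector. By Lemmas 3.2–3.4, $\theta^*=\theta^*(\lambda_r)$ overwhelmingly satisfies
$$\alpha=(\sqrt2+o(1))/u,\qquad\lambda_r/\|\theta\|_2\le u+C/u.$$
Call any $\theta$ that satisfies these bounds *regular*, and put $H_\theta=\{x:x^Td\ge w,\ x^T\zeta\ge z\}$. Then $Q(H_\theta)=q$. On $H_\theta$,
$$x^T\hat\theta\ge u+\frac{(\sqrt2-o(1))z-T-2}u>u+\frac Cu.$$
So a column in $H_\theta$ would make $\theta$ infeasible.

*Step 2: the rule misses most of this set.* Call a regular $\theta$ *covered* if $\int_{H_\theta}\kappa\,dQ\ge q/2$. Let $\pi$ be the probability that $\theta^*$ is covered, and suppose that $\pi>0$.

For a fixed unit vector $\zeta'\perp d$, the vector $\vartheta_r$ is orthogonal to $\zeta'$ in the Hilbert space. By Lemma 3.4(i), the vector $\zeta$ of $\theta^*$ satisfies $\zeta^T\zeta'=\iota$ outside probability $\pi_0=n^C\exp(-n^{a'})$.

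When $\rho=|\zeta^T\zeta'|=\iota$, bounding the bivariate normal density gives
$$Q(H_\theta\cap H_{\theta'})\le\frac{1+\rho}{\sqrt{1-\rho^2}}\,\bar\Phi\Big(\frac z{\sqrt{1+\rho}}\Big)^2\le2q^2.$$
Let $\theta,\theta'$ be independent copies of $\theta^*$ conditioned on being covered. By the Cauchy–Schwarz inequality,
$$\frac{q^2}4\le\Big(\int\kappa(x)P(x\in H_\theta)\,dQ\Big)^2\le\frac1{16}E\,Q(H_\theta\cap H_{\theta'})\le\frac1{16}\Big(2q^2+\frac{\pi_0}\pi\Big).$$
Hence $\pi\le n^2\pi_0=o(2^{-n^a})$.

*Step 3: an eliminated column falls in this set.* Let $\theta_K$ solve (2) with only $X_0$ and the kept columns. If $K\supseteq S(\{\lambda_r\})$, then $\theta_K=\theta^*$. By Steps 1 and 2, we may restrict attention to the event that $\theta_K$ is regular and not covered.

Condition on $K$ and on the kept columns, which determine $\theta_K$. The eliminated columns are independent, and $G_j$ is Gaussian conditioned to avoid $A_j$. If $|K|\le p/4$, their probabilities of lying in $H_{\theta_K}$ sum to at least
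$$\sum_{j\notin K}P_x(H_{\theta_K}\setminus A_j)\ge\Big(\frac p2-\frac p4\Big)\bar\Phi(w)\,q\ge cn^ae^T.$$
So $\theta_K$ is feasible with probability at most $\exp(-cn^ae^T)$. This proves (12).

*Step 4: counting.* Both size bounds in the theorem are below $p/4$. For $S$, either (12) applies at $r_1$, or $E|K|=pE_x\kappa\ge cne^T$. For $U$, either (12) applies at some $r^{(l)}$, or Lemma 4.1 gives $E|K|\ge cnue^T$.

In the second alternative of each case, $|K|$ is a sum of independent indicators. Chernoff's inequality gives $|K|>E|K|/2$ outside probability $e^{-n}$. This exceeds the corresponding size bound. ∎

We now show that these bounds are attained. With $T=(1+\eta/2)\ell$, define
$$K_1=\Big\{j:\ |G_j^T\hat\psi_{\gamma_*(r_1)}|\ge u-\frac Tu\Big\},\qquad K_2=\Big\{j:\ \max_{\gamma\in\Gamma}|G_j^T\hat\psi_\gamma|\ge u-\frac Tu\Big\}.\tag{13}$$

**Theorem 4.3.** *Under Assumption A and for fixed $r_1\in(0,r_0)$, with probability tending to one,*
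$$|K_1|\le ne^{(1+\eta)\ell},\qquad|K_2|\le n\sqrt{\log p}\,e^{(1+\eta)\ell},\qquad|S\setminus K_1|+|U\setminus K_2|\le n^{a-c}.$$
*For $a=0$, this means $K_1\supseteq S$ and $K_2\supseteq U$, with no summary. For $a>0$, a summary of $n^a$ bits can list the missing features.*

*Proof.* Given a typical $\varepsilon$, (3) gives $E|K_1|\le Cne^T$ and $E|K_2|\le C|\Gamma|ne^T$, where $|\Gamma|=O(u\log n)$. Markov's inequality proves the size bounds.

If column $j$ is active at $\lambda$, then $|G_j^T\theta^{(j)}(\lambda)|\ge\lambda$, where $\theta^{(j)}$ solves (2) without that column. This path is independent of $G_j$. Apply Theorem 3.1 to it with $m=\lceil u\rceil$.

Each of the $O(u^2)$ pieces $\mathcal T$ has diameter $o(1/u)$. It therefore lies within angle $D=(\sqrt2+o(1))/u$ of a single vector $d=\hat\psi_\gamma$ with $\gamma\in\Gamma$. Put
$$Y(x)=\sup_{d'\in\mathcal T}\big|x^T(d'-dd^Td')\big|.$$
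Then $Y$ is convex, $D$-Lipschitz and independent of $x^Td$. The width bound gives $E_xY\le C/u$. By (4),
$$P_x(uY\ge C+z)\le\exp\big(-z^2/(4+o(1))\big).$$

A column $x$ that reaches its constraint on this piece but is eliminated by $K_2$ satisfies
$$u-C/u-Y\le|x^Td|<u-T/u.$$
By independence and (3), this has probability at most
$$\frac{Cn}p\,E_x\big[e^{2uY};\,uY\ge T-C\big]\le\frac np\exp\big(-(1-o(1))T^2/4\big).$$
Sum over the pieces and the columns. On the typical event, the expectation of $|U\setminus K_2|$ is at most
$$n^{1-(1+\eta/2)^2(1-a)+o(1)}+O(1/p)\le n^{a-2c}.$$

For $S\setminus K_1$, use the single direction $\hat\theta^{(j)}(\lambda_{r_1})$ and $d=\hat\psi_{\gamma_*(r_1)}$. Their angle is at most $D$ by Lemmas 3.2(iii) and 3.4(i). Markov's inequality gives the third bound. Finally, listing an index takes $\lceil\log_2p\rceil=n^{o(1)}$ bits. ∎

**Remark 4.2.** When $k=0$, we have $\varepsilon=y$, so (13) uses only observed data. After one sort of the response, both sets can be computed in $O(np)$ operations by partial sums.

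When $k>0$, one may replace $\varepsilon$ by $y-X\tilde\beta$ and also keep the support of $\tilde\beta$. The pilot $\tilde\beta$ may depend on all the data. It must have at most $n^{o(1)}$ nonzero entries, including the signal features, and lie within $n^{-c}$ of the true coefficients in $\ell_2$ norm. Its entries are rounded to multiples of $1/n$.

To see this, note that the pilot has $\exp(n^{o(1)})$ possible values. For each value, outside probability $e^{-cn}$, the residual is within $\iota$ of $\varepsilon$ in $\|\cdot\|_n$. By (8), the unit vectors in (13) then move by $\iota$. They are independent of the noise columns outside the support. A union bound shows that all scores of those columns change by $\iota$, which is absorbed in $\eta$.

## 5 Conclusion

We have determined how far two properties of the dual circumscribed sphere rule allow it to be improved under Assumption A. At a tuning parameter with $\Theta(n)$ active features, being nested costs a factor of order $\sqrt{\log p}$. Being feature-wise costs a factor $\exp((2+o(1))\sqrt{\log n})$, and the two costs multiply. Correlations with the clipped errors attain the feature-wise limits, in a range where the sphere test keeps every feature.

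The attaining rules are correct only with high probability, so a solver should check the eliminated constraints afterwards. The results are asymptotic. They do not cover correlated features or tuning parameters of smaller order than $\sqrt{n\log p}$.
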